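\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{proofsketch}{\par\medskip\noindent\emph{Proof sketch.} }{\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}

\title{Truthful Utilitarians:\\ Welfare and Stability in Network Formation\\ from Strategic Ordinal Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study network formation when agents report only rankings of their possible links, and may lie. Abramowitz and Anshelevich showed that, for arbitrary symmetric non-negative utilities, an ordinal greedy algorithm is approximately optimal and pairwise stable on a class of problems called ABC Systems. They asked whether truthful algorithms can compete with it. In the same model, we give universally truthful mechanisms which match its factor of $b+1$ for ABC Systems with degree bound $b$, its factor of 2 for spanning trees, and its factor of 4 for planar subgraphs. For $b$-Matching we obtain a factor below $\eu\approx2.72$ for every $b$, and $2+O(1/\sqrt b)$ as $b$ grows. No ordinal algorithm can beat 2.

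We then ask how much stability is compatible with truthfulness for all agents, in matching markets with arbitrary preferences, public capacities, and no unacceptable links. If the capacities fall into $k$ dyadic ranges, a universally truthful mechanism makes every link non-blocking with probability $\Omega(1/k)$. If all capacities are 1, the probability is $1/2$. Both bounds are tight when a pair of agents may have several possible contracts: no truthful mechanism guarantees more than $1/(k+1)$, even for hospitals and residents.
\end{abstract}

\section{Introduction}
Asking people for rankings spares them from putting numbers on their preferences, but it does not stop them from lying. A student who expects to be turned down by her favorite project partner may name a safer one instead. An algorithm which is nearly optimal on the true rankings is of limited use if the agents have a reason to submit different ones.

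We work in the model of Abramowitz and Anshelevich \cite{AA}. Agents are the nodes of a complete graph, and each edge has a hidden non-negative weight, which is its utility to both endpoints. The goal is to select a heavy feasible subgraph, given only each agent's ranking of its own edges. The weights need not be metric or normalized. For a wide class of constraints, \cite{AA} proved that \emph{Ordinal Greedy}, which repeatedly joins two agents who are each other's best remaining option, is a good approximation and is pairwise stable. They left open whether truthful algorithms can compete with it.

Ordinal Greedy does not make honesty a dominant strategy. Take three agents who can each have one partner, and whose reported first choices form a cycle. However the cycle is broken, some agent risks being left alone. That agent can secure a partner by naming the one who named it. The standard truthful alternative, random serial dictatorship, has no constant guarantee. If only the edge $(u,v)$ has positive weight and everyone ranks $v$ first, it selects this edge with probability $2/n$. Stability is a further difficulty, since Roth \cite{Roth82} proved that no stable matching mechanism is truthful for both sides of a market.

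\paragraph{Relays} Serial dictatorship fails above because the popular agent $v$ is taken before it gets to choose. Our mechanisms, which we call \emph{relays}, treat being picked as evidence of popularity. In a relay each agent chooses once, and the agents it picks may be called on to choose next. With one link per agent this just grows a path. With many links, one choice uses up capacity at many agents, and only one of them can go next. Our main algorithmic task is to schedule the turns so that each agent is likely to choose before it fills up, without reading its ranking in advance.

\subsection{Our Contributions}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|}
\hline
Maximization Problem & Ordinal Greedy \cite{AA} & Universally Truthful\\
\hline\hline
ABC System & $b+1$ & $b+1$\\ \hline
AB System, no degree bound & $d+1$ & $d+1$\\ \hline
AB System, any degree bound & $d+1$ & $d+O(\sqrt d)$\\ \hline
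Spanning Tree & 2 & 2\\ \hline
Planar Subgraph & 4 & 4\\ \hline
$b$-Matching, $b\le2$ & 2 & 2\\ \hline
$b$-Matching, $b\ge3$ & 2 & $\min\{\eu,\ 2+O(1/\sqrt b)\}$\\ \hline
\end{tabular}
\caption{Approximation factors for symmetric non-negative weights. Here $b$ is the common degree bound and $d\ge1$ bounds the sparsity of feasible solutions. The factors in the last column hold in expectation.}
\label{table}
\end{table}

First, we answer the question of \cite{AA}. As Table \ref{table} shows, randomized truthful mechanisms match the factors of Ordinal Greedy, either exactly or up to terms of lower order in $b$ or $d$. For $b$-Matching the limiting factor of 2 is optimal even among randomized ordinal algorithms which ignore incentives.

Second, we prove a quantitative form of Roth's theorem. Here preferences are arbitrary and each agent has its own capacity. Call a mechanism \emph{$p$-stable} if, on every profile, every edge is non-blocking with probability at least $p$. Say that the capacities have $k$ \emph{scales} if they occupy $k$ of the ranges $[2^j,2^{j+1})$. Let $p^*(k)$ be the best guarantee which truthful mechanisms can give in all markets with $k$ scales, where parallel edges (alternative contracts) are allowed. Theorems \ref{thm:stable} and \ref{thm:impossible} show that
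\[
\frac1{128k}\ \le\ p^*(k)\ \le\ \frac1{k+1},
\]
and that the best guarantee for unit capacities is exactly $1/2$.

Thus a constant guarantee is possible when all hospitals have about the same size, however large that size and the market may be. It is impossible when their sizes are unrestricted, although stable outcomes still exist. Our stable mechanisms work on all graphs, bipartite or not, with or without parallel edges. The impossibility applies to every mechanism which is truthful in expectation, but its proof needs parallel edges.

\subsection{Related Work}
Measuring ordinal algorithms against hidden utilities goes back to Procaccia and Rosenschein \cite{PR}. Apart from \cite{AA}, the work closest to ours is that of Anshelevich and Sekar \cite{AS}, who design truthful ordinal mechanisms for matching, clustering, and tours under \emph{metric} weights. They also argue that greedy perfect matching is truthful. That argument uses a mutually best pair at every step, which need not exist when reports are cyclic. We require truthfulness against all reports of the other agents. Other work on mechanisms without money lets agents hide nodes \cite{AFKP} or edges \cite{CKKM}, rather than misreport how they rank them.

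Several of our ingredients are known. The simplest relay is the best-neighbor heuristic for tours \cite{FNW} and the path-growing algorithm of Drake and Hougardy \cite{DH}. A serial dictatorship of this kind is used for truthful tours in \cite{AS}. Mestre \cite{Mestre} extends path growing to $b$-Matching by walks which revisit nodes, so that an agent's early choices can affect its later options. Letting nodes choose forward edges in a random order resembles the graphic secretary algorithm of Korula and P\'al \cite{KP}, and random bipartitions are used in \cite{AFKP}. Our random calls are similar in spirit to the random thresholds used in cup games \cite{BFK}. Our lower bound of 2 adapts an instance of Gamlath et al.\ \cite{GKMSW}.

Exact stability is incompatible with truthfulness for both sides \cite{Roth82}, and even with truthfulness for the hospitals alone \cite{Roth85}. Takagi and Serizawa \cite{TS} prove an impossibility for deterministic rules which need only match mutual first choices. Ravindranath et al.\ \cite{RFLMKP} explore the tradeoff experimentally, and Sugano \cite{Sugano} computes optimal truthful mechanisms for $3\times3$ markets. Kuwahara and Sugano \cite{KS} determine the minimax number of blocking pairs under weak group strategyproofness. These last three papers treat one-to-one markets and add up instability over all pairs. We know of no earlier mechanism which is truthful for all agents and protects each pair with constant probability in markets with large capacities. The swap argument in Lemma \ref{lem:pair} is modeled on Gibbard's analysis of randomized voting \cite{Gibbard}.

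\section{Model and Problem Statements}\label{sec:model}
There is a set $\mathcal N$ of $n$ agents and a public graph $G=(\mathcal N,\mathcal E)$. The graph is simple and complete except where stated otherwise. Each agent $u$ reports a strict ranking $\sigma_u$ of its incident edges. A mechanism maps every profile $\sigma$ to a distribution over feasible sets $S\subseteq\mathcal E$.

An agent has non-negative values for its edges, non-increasing along its true ranking. Its utility is the total value of its edges in $S$. A mechanism is \textbf{truthful} if the true ranking maximizes the agent's expected utility for all such values and \emph{all} reports of the others. It is \textbf{universally truthful} if it is a distribution over deterministic truthful mechanisms.

A profile is \textbf{consistent} with weights $w:\mathcal E\to\mathbb R_{\ge0}$ if $w$ is non-increasing along every ranking. Let $OPT$ be a feasible set of maximum weight. A mechanism has approximation factor $\alpha$ if $\E[w(S)]\ge w(OPT)/\alpha$ for every $w$ and every profile consistent with it.

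The following classes are from \cite{AA}. An \emph{attachment set} is a nonempty family $\mathcal A$ of edge sets which is closed under taking subsets and under adding an edge between two different components. In particular, $\mathcal A$ contains every forest.

\begin{description}
\item[ABC System:] $S$ is feasible if $S\in\mathcal A$, all degrees are at most $b$, and all components have at most $c$ nodes, where $1\le b<c\le n$.
\item[AB System:] an ABC System with $c=n$. It has no degree bound if $b=n-1$.
\item[$b$-Matching:] an AB System in which $\mathcal A$ contains all edge sets.
\end{description}

A graph is \emph{$d$-sparse} if each of its subgraphs has at most $d$ times as many edges as nodes. We use two standard consequences of Hall's theorem (see the analysis of AB Systems in \cite{AA}). The edges of a $d$-sparse graph can be split fractionally between their endpoints so that each node receives at most $d$. They can also be oriented so that each out-degree is at most $\lceil d\rceil$.

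\section{Algorithmic Framework}
\subsection{Relay Mechanisms}
A relay is specified by its rules for menus, quotas, calls, and kept agents in Algorithm \ref{alg}. Once the random bits are fixed, the menu of $u$, its quota, and whether it is kept must depend only on what happened before its visit. Its calls may also depend on its own picks. When $u$ picks an edge $(u,x)$, we also say that it picks $x$. The definition applies to any loopless multigraph.

\begin{algorithm}[htb]
\caption{Relay}\label{alg}
\textbf{Input:} Profile $\sigma$, and an order of the agents chosen independently of $\sigma$\;
\lForEach{agent $u$ in order}{if $u$ is unvisited, run \textsc{Visit}$(u)$}
\textbf{Output:} All edges picked by kept agents\;
\BlankLine
\textbf{Procedure} \textsc{Visit}$(u)$:\\
\Indp
Mark $u$ visited, and give it a \emph{menu} of unvisited agents and a \emph{quota} $q_u$\;
Scan $\sigma_u$ from the top, picking each edge to a menu agent not yet picked by $u$, until $q_u$ edges are picked or the ranking ends\;
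\emph{Call} some of the picked agents\;
\lForEach{called agent $x$ in order}{if $x$ is unvisited, run \textsc{Visit}$(x)$}
\end{algorithm}

In the \textbf{path relay}, every quota is 1, every menu contains all unvisited agents, and the picked agent is always called.

\begin{observation}\label{ob:path}
In the path relay, a pick by the $i$th visited agent leads to the $(i+1)$st. For every edge $e$, the endpoint of $e$ which is visited first picks an edge that it ranks at least as high as $e$.
\end{observation}

\subsection{Properties of Relays}
\begin{lemma}\label{lem:truth}
Every relay is universally truthful.
\end{lemma}
\begin{proof}
Fix the random bits and the reports of all agents except $u$. The run before the visit of $u$ does not depend on $\sigma_u$. It determines the edges which $u$ receives from earlier agents, the menu and quota of $u$, and whether $u$ is kept. No later agent can pick $u$. Hence $\sigma_u$ affects the utility of $u$ only through its own picks. Any report yields at most $q_u$ edges to distinct menu agents, and the true ranking yields a most valuable such set.
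\end{proof}

A called agent may have to wait while other called agents, and those they call, take their turns. The next lemma bounds this wait.

\begin{lemma}\label{lem:wait}
Give each agent $x$ a cost $\gamma_x\ge1$. Suppose that whenever $x$ is picked, a fresh independent coin calls it with probability $1/(\gamma_x+\bar q_x)$, where $\bar q_x\ge0$ is known at that moment and bounds any quota $x$ may later receive. Let $T$ be a set of agents which are unvisited when $u$ makes its picks. Condition on the run through these picks and on the calls of $u$ to members of $T$. If some member of $T$ is called, then the agents visited after $u$ and before the first member of $T$ have expected total cost at most $q_u$.
\end{lemma}
\begin{proof}
For an agent $x$ picked by $u$, define its \emph{branch} as follows. If \textsc{Visit}$(u)$ directly invokes \textsc{Visit}$(x)$, the branch consists of all agents visited during that invocation, including $x$. Otherwise it is empty. We claim that the branch has expected cost at most 1, conditional on the run through the picks of $u$ and on all call coins of $u$ other than the coin for $x$.

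We use induction on the number of unvisited agents. Given the entire history at the start of \textsc{Visit}$(x)$, the branch consists of $x$ and at most $\bar q_x$ further branches. By induction its expected cost is at most $\gamma_x+\bar q_x$. The invocation requires a call, which has probability $1/(\gamma_x+\bar q_x)$. This proves the claim.

A called member of $T$ is visited before \textsc{Visit}$(u)$ ends. So every agent counted in the lemma lies in the branch of a picked agent outside $T$, and there are at most $q_u$ such branches.
\end{proof}

\section{Truthful Approximation for ABC and AB Systems}
We begin with the cases in which one pick per visit is enough.

\begin{theorem}\label{thm:ABC}
Every ABC System has a universally truthful mechanism with approximation factor $b+1$.
\end{theorem}
\begin{proof}
Run the path relay, and let $P$ be the Hamiltonian path formed by all picks. Charge each edge of $OPT$ to the pick of its earlier endpoint. By Observation \ref{ob:path} that pick is at least as heavy, and it is charged at most $b$ times. Thus $w(OPT)\le b\,w(P)$.

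Draw $\tau$ uniformly from $\{0,\dots,b\}$, and keep the $i$th visited agent unless $i\equiv\tau\pmod{b+1}$. The output consists of disjoint paths with at most $b$ edges each. It is a forest with degrees at most $b$ and components of size at most $b+1\le c$, so it is feasible. Its expected weight is $\frac b{b+1}w(P)\ge w(OPT)/(b+1)$. Lemma \ref{lem:truth} gives truthfulness.
\end{proof}

When $b=2$ and $c=n$, all of $P$ is feasible, and keeping it gives a deterministic factor of 2. This covers 2-Matching. It also covers Maximum Traveling Salesperson as formulated in \cite{AA}, where a Hamiltonian path is feasible.

\begin{theorem}\label{thm:AB}
Consider an AB System whose feasible sets are $d$-sparse, where $d\ge1$. There is a universally truthful mechanism with factor $d+1$ if the system has no degree bound, and one with factor $d+O(\sqrt d)$ for any degree bound. The hidden constant is absolute.
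\end{theorem}

\begin{proofsketch}
With no degree bound, popular agents never fill up, so a random order suffices. Otherwise we split the edges into $b$ bipartite markets, arranged so that any union of one matching per market is a feasible forest. In each market we run the path relay and favor one side.
\end{proofsketch}

\begin{proof}
\textbf{No degree bound.} Use a uniformly random order, quota 1, menus containing all unvisited agents, and no calls. Keep everyone. Each agent but the last picks one later agent, so the output is a spanning tree.

Split the edges of $OPT$ so that each agent receives at most $d$. Fix $\theta>0$. Let $j_u$ be the number of edges of $OPT$ at $u$ with weight at least $\theta$, and let $y_u\le\min\{j_u,d\}$ be the share of them which $u$ receives. Unless $u$ comes after all $j_u$ corresponding neighbors, it picks an edge of weight at least $\theta$. So it does this with probability at least
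\[
\frac{j_u}{j_u+1}\ge\frac{y_u}{y_u+1}\ge\frac{y_u}{d+1}.
\]
Summing over $u$ and integrating over $\theta$ gives $\E[w(S)]\ge w(OPT)/(d+1)$.

\textbf{Any degree bound.} Put $D=\min\{\lceil d\rceil,b\}$, $\beta=1/(1+\sqrt D)$, and $\alpha=1-\beta=\beta\sqrt D$. Give the agents independent uniform colors from $\{0,\dots,b\}$. For $1\le i\le b$, market $i$ consists of all edges between its \emph{upper} agents, those of color $i$, and its \emph{lower} agents, those of smaller color. In each market run a separate path relay on the restricted rankings. Keep the upper agents with probability $\alpha$, and the lower agents otherwise.

Each market outputs a matching, so all degrees are at most $b$. Each agent has at most one edge to a smaller color and none to its own color, so the output is a forest. Utilities add across markets, and Lemma \ref{lem:truth} applies to each market. Hence the mechanism is feasible and universally truthful.

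Orient $OPT$ with out-degrees at most $D$. Call an arc $e=(u,v)$ \emph{descending} if $u$ has a larger color than $v$. For such an arc, let $X$ be the number of descending arcs leaving $u$, and let $Y$ be the number of arcs entering $v$ whose tails have the color of $u$. Set $z_e=\min\{\alpha/X,\beta/Y\}$. Set $z_e=0$ on all other arcs.

Within each market, $z$ sums to at most $\alpha$ at an upper agent and to at most $\beta$ at a lower agent. These are the probabilities with which those agents are kept. By Observation \ref{ob:path}, each edge of a market weighs at most as much as the picks of its two endpoints in that market together. Therefore, given the colors, the expected weight of the output is at least $\sum_e z_ew(e)$.

It remains to bound $\E[z_e]$. Condition on $u$ having color $i$, and put $t=i/(b+1)$. The arc descends with probability $t$. Given that it does, $X-1$ and $Y-1$ are binomial with means at most $Dt$ and 1. Thus $\E[X^2]\le1+3Dt+D^2t^2$ and $\E[Y^2]\le5$. Since $z_e\ge\alpha/\sqrt{X^2+DY^2}$, Jensen's inequality bounds its conditional mean below by $\alpha/\sqrt{D^2t^2+9D}$. The function $g(t)=t/\sqrt{t^2+9/D}$ is increasing, so with $t_0=b/(b+1)$ we get
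\[
\E[z_e]\ge\frac\alpha D\int_0^{t_0}g(t)\,dt
=\frac\alpha D\cdot\frac{t_0^2}{\sqrt{t_0^2+9/D}+3/\sqrt D}
\ge\frac\alpha D\cdot\frac{t_0^2}{1+6/\sqrt D}.
\]
As $t_0\ge D/(D+1)$, the factor is at most $D(1+1/\sqrt D)(1+1/D)^2(1+6/\sqrt D)\le d+O(\sqrt d)$.
\end{proof}

Forests are 1-sparse and planar graphs are 3-sparse, which gives the following.

\begin{corollary}
Maximum Spanning Tree and Max Weight Planar Subgraph have universally truthful mechanisms with factors 2 and 4, respectively.
\end{corollary}

\section{$b$-Matching}
A forest cannot approximate a $b$-Matching within a constant when $b$ is large. Agents must now pick many edges at once.

\begin{theorem}\label{thm:bmatching}
$b$-Matching has universally truthful mechanisms with factor 2 for $b\le2$, factor less than $\eu$ for every $b\ge3$, and factor $2/(1-\sqrt{8/b})$ for $b>8$. For every $b$, no randomized ordinal algorithm, truthful or not, achieves a constant factor below 2 for all $n$.
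\end{theorem}

\begin{proofsketch}
An agent spends its remaining capacity when its turn comes. If an agent with $r$ free slots is called with probability about $1/r$ whenever it is picked, then its remaining capacity at the first call is nearly uniform on $[0,b]$. On average it therefore chooses half of its edges. We call slightly less often than this, so that Lemma \ref{lem:wait} keeps the wait short.
\end{proofsketch}

\begin{proof}
The cases $b\le2$ follow from Theorem \ref{thm:ABC} and the remark after it. For $b\ge3$, let the \emph{residual} $r(x)$ be $b$ minus the number of edges at $x$ picked so far. We use two relays. In both, menus consist of the unvisited agents with positive residual, the quota is $q_u=\min\{r(u),Q\}$ for a parameter $Q$, and everyone is kept. The output is feasible, and Lemma \ref{lem:truth} applies.

For an edge $e=(u,v)$, consider $\mu=\min\{r(u),r(v)\}$. It starts at $b$, and each visit to a third agent lowers it by at most 1. Let $\rho_e$ be its value just before the first of $u,v$ is visited.

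Let $F_u$ consist of the edges $e\in OPT$ with earlier endpoint $u$ and with $\rho_e>0$. These all lead into the menu of $u$, and $|F_u|\le b$. So the picks of $u$ weigh at least $(q_u/b)\,w(F_u)$. Summing over $u$ gives
\begin{equation}\label{eq:charge}
w(S)\ge\frac1b\sum_{e\in OPT}\min\{\rho_e,Q\}\,w(e).
\end{equation}

\textbf{The factor $\eu$.} Let $Q=b-1$. Each agent who picks anyone calls exactly one of its picks, uniformly at random. Whenever $\mu$ drops, one of $u,v$ is visited next with probability at least $1/Q$. Writing $\lambda=1-1/Q$, we have $\Pr[\rho_e<b-j]\le\lambda^j$. Hence
\[
\E[\min\{\rho_e,Q\}]\ge\sum_{j=1}^Q(1-\lambda^j)=1+(Q-1)\lambda^Q.
\]
Now $Q\ln\lambda=-1-\sum_{j\ge1}\frac1{(j+1)Q^j}\ge-1-\frac1{2(Q-1)}$, so $(Q-1)\lambda^Q\ge(Q-\frac32)/\eu$. The expectation is therefore at least $1+(b-\frac52)/\eu>b/\eu$, and (\ref{eq:charge}) gives the claim.

\textbf{Large $b$.} Let $Q=b$ and $s=\sqrt{2b}$. Each picked agent $x$ is called independently with probability $1/(r(x)+s)$, where $r(x)$ already accounts for this pick. Let $\mu^*$ be the value of $\mu$ when $u$ or $v$ is first called or visited.

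Whenever $\mu$ drops to $j$, an endpoint with residual $j$ has just been picked, and it is called with probability $1/(j+s)$. For $1\le m\le b$, the event $\mu^*<m$ requires this call to fail for each of $j=b-1,\dots,m$. So
\[
\Pr[\mu^*<m]\le\prod_{j=m}^{b-1}\Big(1-\frac1{j+s}\Big)=\frac{m+s-1}{b+s-1},
\qquad
\E[\mu^*]\ge\frac{b(b-1)}{2(b+s-1)}\ge\frac{b-s}2.
\]
If an endpoint is visited before either is called, then $\rho_e=\mu^*$. Otherwise apply Lemma \ref{lem:wait} to the first caller, with $\gamma_x=s$, $\bar q_x=r(x)$, and $T=\{u,v\}$. In expectation at most $b/s$ further agents are visited before $u$ or $v$, and each lowers $\mu$ by at most 1. Therefore
\[
\E[\rho_e]\ge\frac{b-s}2-\frac bs=\frac b2-\sqrt{2b},
\]
and (\ref{eq:charge}) gives the factor $2/(1-\sqrt{8/b})$.

\textbf{Lower bound.} We blow up the instance of \cite{GKMSW}. For even $L$, take groups $U_1,\dots,U_L$ and $V_1,\dots,V_L$ of $b$ agents each. Edges between $U_j$ and $V_l$ have level $j+l-1$, and all other edges have infinite level. Agents rank their edges by increasing level. For $1\le i\le L$, let $w_i$ be the indicator of the edges of level at most $i$. This one profile is consistent with every $w_i$. Joining $U_j$ completely to $V_{i+1-j}$ for all $j\le i$ shows that the optimum for $w_i$ is at least $ib^2$. These optima sum to at least $b^2L(L+1)/2$.

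Let $y_j=\max\{0,L/2+1-j\}$. An edge between $U_j$ and $V_l$ has $\sum_iw_i(e)=\max\{0,L+2-j-l\}\le y_j+y_l$. So every $b$-Matching $S$ satisfies $\sum_iw_i(S)\le2b^2\sum_jy_j=b^2L(L+2)/4$. The factor of any ordinal algorithm is thus at least $2(L+1)/(L+2)$, which tends to 2.
\end{proof}

\section{Pairwise Stability}\label{sec:stable}
We now drop the assumption that preferences come from symmetric weights. A \emph{market} is a loopless multigraph with a public integer capacity $b_u\ge1$ for each agent $u$. Parallel edges represent alternative contracts between two agents, as in \cite{HM}. A set $S$ is feasible if it contains at most $b_u$ edges at each $u$ and no two parallel edges. The \emph{scale} of $u$ is $\lfloor\log_2b_u\rfloor$, and $k$ denotes the number of distinct scales.

\begin{definition}
Let $e\notin S$, and let $u$ be an endpoint of $e$. If $S$ contains an edge parallel to $e$, then $u$ \emph{wants} $e$ when it prefers $e$ to that edge. Otherwise $u$ wants $e$ when it has fewer than $b_u$ edges in $S$ which it prefers to $e$. The edge $e$ \emph{blocks} $S$ if both endpoints want it. A mechanism is \textbf{$p$-stable} if, for every profile and every edge $e$, the probability that $e$ does not block the output is at least $p$.
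\end{definition}

The case $p=1$ is ordinary pairwise stability. Since the guarantee holds for each edge separately, two agents who rank the same edge first receive it with probability at least $p$, whatever the others report.

\subsection{Truthful Approximately Stable Mechanisms}
\begin{theorem}\label{thm:stable}
Every market with $k$ scales has a universally truthful $\frac1{128k}$-stable mechanism. If all capacities are 1, it has a universally truthful $\frac12$-stable mechanism.
\end{theorem}

\begin{proofsketch}
We call an agent $v$ with probability $1/(2b_v)$ whenever it is picked. While $v$ waits, few agents as large as its caller are visited. Many smaller agents may be, but one of them soon calls $v$ again, and the scale of the caller can drop only $k$ times. So $v$ is picked $O(kb_v)$ times in expectation, and we can afford to honor all the picks of a $\Theta(1/k)$ fraction of the agents.
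\end{proofsketch}

\begin{proof}
For unit capacities, run the path relay and keep either the odd or the even positions, by a fair coin. The output is a matching. The earlier endpoint of any edge $e$ is kept with probability $1/2$, and then $e$ does not block by Observation \ref{ob:path}.

For general capacities, assign each agent independently and uniformly to one of two sides. Make each agent \emph{active} independently with probability $\eta=1/(16k)$. A pick of $v$ by an active agent is a \emph{reservation} on $v$. We say $v$ is \emph{open} while there are fewer than $b_v$ reservations on it. Run the following relay.
\begin{itemize}
\item The menu of $u$ consists of the open unvisited agents on the other side, and its quota is $b_u$.
\item Each picked agent $x$ is called independently with probability $1/(2b_x)$, whether or not the picker is active.
\item An independent fair coin selects a winning side. The active agents on that side are kept.
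\end{itemize}
An agent on the winning side has only its own picks, and an agent on the losing side has only reservations made on it. So the output is feasible. Lemma \ref{lem:truth} gives universal truthfulness. For the analysis, fix the sides, and reveal whether an agent is active just after it makes its picks.

\textbf{Each agent $v$ is picked at most $4kb_v$ times in expectation.} At any moment, let $h$ be the smallest scale of an agent who has called $v$, with $h=\infty$ initially. A pick of $v$ is \emph{small} if the picker has scale below the current $h$, and \emph{large} otherwise. A call which follows a small pick is a \emph{record}. Each record lowers $h$, so there are at most $k$ records. Each small pick yields a record with probability $1/(2b_v)$. Hence the expected number of small picks is at most $2kb_v$.

Charge a large pick by $z$ to the latest record, made by $u$, say. Then $z$ is visited after $u$ and before $v$, and $b_z>b_u/2$. Apply Lemma \ref{lem:wait} with $\gamma_x=\bar q_x=b_x$ and $T=\{v\}$. Given the record by $u$, the agents visited between $u$ and $v$ have expected total capacity at most $b_u$. So each record is charged at most 2 in expectation. In total, $v$ is picked at most $2kb_v+2k\le4kb_v$ times in expectation.

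\textbf{Each edge is protected.} The expected number of reservations on $v$ is at most $4kb_v\eta=b_v/4$. By Markov's inequality, $v$ ever ceases to be open with probability at most $1/4$.

Now consider an edge $e$. Its endpoints are on different sides with probability $1/2$. Given this, with probability at least $1/2$ both are open when the first of them is visited. Call this endpoint $u$ and the other one $v$. Given the run so far, $u$ is active and on the winning side with probability $\eta/2$.

If all this happens, $v$ is in the menu of $u$, and the edges of $u$ in $S$ are exactly its picks. Either $u$ picks an edge to $v$ which it ranks at least as high as $e$, or it picks $b_u$ edges to other agents, all preferred to $e$. In both cases $e$ does not block. The probability is at least $\eta/8=1/(128k)$.
\end{proof}

\begin{corollary}\label{cor:capacities}
On simple graphs with symmetric weights and individual capacities having $k$ scales, there is a universally truthful mechanism with approximation factor $256k$.
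\end{corollary}
\begin{proof}
A non-blocking edge $e\in OPT\setminus S$ has an endpoint $u$ with $b_u$ edges in $S$, all at least as heavy as $e$. At such an agent, $S\setminus OPT$ has at least as many edges as $OPT\setminus S$. So we can charge these edges $e$ to edges of $S\setminus OPT$, using each at most once per endpoint. Thus the non-blocking edges of $OPT$ weigh at most $2w(S)$. Now take expectations and apply Theorem \ref{thm:stable}.
\end{proof}

\subsection{The Limits of Truthful Stability}
A \emph{hospitals--residents market} is a bipartite market in which all agents on one side, the residents, have capacity 1. Such a market always has a stable outcome \cite{HM}, so the loss in the next theorem is due to incentives alone.

\begin{theorem}\label{thm:impossible}
For all integers $k\ge1$ and $K\ge2$, there is a hospitals--residents market with $k$ scales and $K$ parallel edges per hospital--resident pair in which every truthful $p$-stable mechanism has
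\[
p\le\frac1{k+1}+\frac2K.
\]
The largest capacity is $K^{2^{k-1}-1}$. In particular, all capacities are 1 when $k=1$.
\end{theorem}

\begin{proofsketch}
With many contracts, a truthful mechanism cannot make a match depend on the consent of both parties. To give a pair the contract they both want, it must let one of them impose that contract on the other, with a probability determined by everyone else's reports. A hospital which is the first choice of many residents cannot let them all impose on it, so it must be able to impose on most of them. We nest $k$ hospitals of very different sizes so that all of them impose on the same resident.
\end{proofsketch}

Fix a truthful mechanism. Write $x_e$ for the probability that it selects $e$, and let $x(A)=\sum_{e\in A}x_e$. The first lemma is standard.

\begin{lemma}\label{lem:prefix}
Fix all reports except that of $u$, and let $e$ be an edge at $u$. Then $x_e$ depends only on the set $A$ of edges which $u$ ranks above $e$, and it does not increase when $A$ grows. If $u$ swaps two consecutive edges $e,h$, then $x_e+x_h$ is unchanged.
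\end{lemma}
\begin{proof}
Let $f(A)$ be the maximum of $x(A)$ over all reports of $u$. If $A$ is a prefix of a ranking, its indicator is a valid utility for that ranking. So truthfulness gives $x(A)=f(A)$. Hence $x_e=f(A+e)-f(A)$. For consecutive edges following $A$, in either order, $x_e+x_h=f(A+e+h)-f(A)$.

Now let $A\subseteq A'$ with $e\notin A'$, and rank first $A$, then $A'\setminus A$, then $e$. For this report $x(A)=f(A)$ and $x(A+e)\le f(A+e)$. So $x_e\le f(A+e)-f(A)$.
\end{proof}

Let $\Gamma$ be the set of edges between agents $y$ and $z$, and let $O_y$ and $O_z$ be their other edges. Fix the reports of everyone else. For $e\in\Gamma$, let $\phi_e(A,A')$ be the value of $x_e$ when $y$ ranks exactly $A$ above $e$ and $z$ ranks exactly $A'$ above $e$. By Lemma \ref{lem:prefix} this is well defined and non-increasing in both sets.

\begin{lemma}\label{lem:pair}
For every $P\subseteq O_z$,
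\[
\sum_{e\in\Gamma}\big[\phi_e(\emptyset,P)-\phi_e(O_y,P)-\phi_e(\emptyset,O_z)\big]\le1.
\]
\end{lemma}
\begin{proof}
Let $h\in\Gamma-e$ and $g\in O_z$, with $h\notin A$ and $g\notin A'$. We first show that
\begin{equation}\label{eq:swap}
\phi_e(A,A')-\phi_e(A+h,A')=\phi_e(A,A'+g)-\phi_e(A+h,A'+g).
\end{equation}
Consider the four profiles in which $y$ ranks $A$ followed by $e,h$ in either order, and $z$ ranks $A'$ followed by $e,g$ in either order. The rest of both rankings is fixed. By Lemma \ref{lem:prefix} for $y$, each side of (\ref{eq:swap}) equals the increase in $x_h$ caused by the swap of $y$. The swap of $z$ does not change the set which $z$ ranks above $h$. So it does not change $x_h$ under either report of $y$, and (\ref{eq:swap}) follows.

For $C,C'\subseteq\Gamma-e$, define
\begin{align*}
\Delta_e(C,C')={}&\phi_e(C,\,C'\cup P)-\phi_e(C\cup O_y,\,C'\cup P)\\
&-\phi_e(C,\,C'\cup O_z)+\phi_e(C\cup O_y,\,C'\cup O_z).
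\end{align*}
By repeated use of (\ref{eq:swap}), adding an edge to $C$ changes the first and third values of $\phi_e$ equally, and also the second and fourth. So $\Delta_e$ does not depend on $C$. Exchanging the roles of $y$ and $z$ in (\ref{eq:swap}) shows that it does not depend on $C'$.

Fix an order of $\Gamma$, and let $C_e$ be the set of edges preceding $e$. Let both agents rank $\Gamma$ as one block in this order. Agent $y$ puts the block first or last, and $z$ puts it directly after $P$ or last. Indexing the four outcomes by these choices,
\[
\sum_e\Delta_e(\emptyset,\emptyset)=\sum_e\Delta_e(C_e,C_e)
=x^{\mathrm{first},P}(\Gamma)-x^{\mathrm{last},P}(\Gamma)-x^{\mathrm{first},\mathrm{last}}(\Gamma)+x^{\mathrm{last},\mathrm{last}}(\Gamma).
\]
Feasibility gives $x^{\mathrm{first},P}(\Gamma)\le1$, and monotonicity gives $x^{\mathrm{last},\mathrm{last}}(\Gamma)\le x^{\mathrm{first},\mathrm{last}}(\Gamma)$. So the sum is at most 1. Dropping the non-negative terms $\phi_e(O_y,O_z)$ from the left side proves the lemma.
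\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:impossible}]
\textbf{The market.} Let $n_0=1$ and $n_i=Kn_{i-1}^2$, so that $n_i=K^{2^i-1}$. Build a tree with its leaves at level 0 and its root at level $k$, in which each node of level $i\ge1$ has $Kn_{i-1}$ children. A node of level $i$ then has $n_i$ leaves below it.

The leaves are the residents. Each node $z$ of level $i\ge1$ is a hospital with capacity $b_z=n_{i-1}$. For each resident $y$, add a further hospital $y'$ with capacity 1. Join every resident to every hospital by $K$ edges. The capacities are $n_0,\dots,n_{k-1}$, and they have $k$ scales. Fix a truthful $p$-stable mechanism for this market.

\textbf{Reducing to rankings of partners.} For each hospital--resident pair, independently mark one of its $K$ edges uniformly at random. In a \emph{partner profile} $\pi$, each agent ranks the agents on the other side. We turn $\pi$ into reports by having each agent list its marked edges in the order given by $\pi$, followed by its unmarked edges in a fixed order. Let $X_{yz}(\pi)$ be the probability, over the marks and the mechanism, that the marked edge $e$ between resident $y$ and hospital $z$ is selected. These numbers sum to at most the capacity at every agent.

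Define $a_{yz}(\pi)=\E[\phi_e(\emptyset,O_z)]$, where the expectation is over the marks and all agents other than $y,z$ report according to $\pi$. This number does not depend on $\pi_y$ or $\pi_z$. We need three facts.
\begin{enumerate}
\item[(F1)] If $y$ ranks $z$ first, then $X_{yz}(\pi)\ge a_{yz}(\pi)$.
\item[(F2)] If $z$ ranks $y$ among its first $b_z$ partners, then $X_{yz}(\pi)\ge p-1/K-a_{yz}(\pi)$.
\item[(F3)] If $y$ and $z$ rank each other first, then $X_{yz}(\pi)\ge p$.
\end{enumerate}
Fact (F1) follows from monotonicity. Fact (F3) holds because the marked edge blocks every outcome which omits it.

For (F2), fix the marks of all other pairs. This fixes the reports of all other agents. It also fixes the set $P\subseteq O_z$ which $z$ ranks above the marked edge $e$, and $|P|<b_z$. If $y$ ranked $e$ first, then $e$ would block every outcome which omits it, so $\phi_e(\emptyset,P)\ge p$. In the actual profile $y$ ranks only edges of $O_y$ above $e$, so $x_e\ge\phi_e(O_y,P)$. Now divide Lemma \ref{lem:pair} by $K$ and average over the other marks.

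\textbf{A random profile.} Each internal node of the tree independently \emph{selects} a uniformly random child. The \emph{champion} of a node is the leaf reached from it by following selections. A leaf is its own champion. Define $\pi$ as follows, using a fixed order for all unspecified comparisons.
\begin{itemize}
\item A hospital $z$ in the tree ranks first the $b_z$ leaves in the subtree of its selected child.
\item The hospital $y'$ ranks $y$ first.
\item The champion $y_*$ of the root ranks $y_*'$ first. Every other resident ranks first its lowest ancestor of which it is not the champion.
\end{itemize}
Let $z_i$ be the ancestor of $y_*$ at level $i$. We claim that, for $1\le i\le k$,
\begin{equation}\label{eq:level}
\E[X_{y_*z_i}(\pi)]\ge p-2/K.
\end{equation}

The selections above level $i$ determine $z=z_i$. Condition on these, and on all remaining selections except that of $z$. Let $y_1,\dots,y_m$ be the champions of the $m=Kb_z$ children of $z$. Let $\pi^j$ be the profile which results when $z$ selects its $j$th child. In $\pi^j$ we have $y_*=y_j$, and every $y_l$ with $l\ne j$ ranks $z$ first.

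No agent outside $\{z,y_1,\dots,y_m\}$ has a ranking which depends on $j$. Indeed, a hospital's ranking depends on no selection but its own. Any other resident below $z$ already fails to be champion at a level below $i$. For a resident not below $z$, the ranking depends only on the selections of its own ancestors.

Let $\pi^\circ$ give all these agents the same rankings, let every $y_l$ rank $z$ first, and give $z$ any ranking. Then $\pi^j$ and $\pi^\circ$ differ only at $y_j$ and $z$. So $a_j:=a_{y_jz}(\pi^j)=a_{y_jz}(\pi^\circ)$. Applying (F1) to $\pi^\circ$ gives
\[
\sum_{j=1}^ma_j\le\sum_{j=1}^mX_{y_jz}(\pi^\circ)\le b_z=m/K.
\]
Applying (F2) to $\pi^j$ gives $X_{y_jz}(\pi^j)\ge p-1/K-a_j$. Averaging over the uniform index $j$ proves (\ref{eq:level}).

Finally, $y_*$ has capacity 1, and (F3) applies to $y_*$ and $y_*'$. Hence $1\ge p+k(p-2/K)$, which gives $p\le1/(k+1)+2/K$.
\end{proof}

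Letting $K$ grow shows that $p^*(k)\le1/(k+1)$, and that $1/2$ is optimal for unit capacities. Taking $K=k+1$ instead gives $p\le3/(k+1)$ with capacities at most $(k+1)^{2^{k-1}}$. Since capacities up to $B$ have at most $1+\log_2B$ scales, we obtain the following.

\begin{corollary}\label{cor:B}
Over markets with parallel edges and capacities at most $B$, the best stability guarantee of truthful mechanisms is $\Omega(1/\log B)$ and $O(1/\log\log B)$.
\end{corollary}

\section{Conclusion and Further Directions}
For ABC Systems, dominant-strategy truthfulness costs little relative to the welfare guarantees of Ordinal Greedy. For pairwise stability in markets with contracts, its cost is determined up to a constant by the number of capacity scales.

Several questions remain. We have not matched the factor 2 exactly for $b$-Matching with $b\ge3$, or the factor $d+1$ for AB Systems with a degree bound. We do not know whether Theorem \ref{thm:impossible} holds without parallel edges, or which bound in Corollary \ref{cor:B} is closer to the truth. Our mechanisms rely on every link being acceptable, and it would be useful to know what survives if agents may veto partners. Finally, Theorem \ref{thm:impossible} concerns stability only, so the factor $O(k)$ for welfare in Corollary \ref{cor:capacities} might be improvable to a constant.

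\end{document}
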